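# Generalized Linear Bandits with One-Pass Update: A Short Proof without Mix Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Xu, Zhao and Sugiyama (2025) showed that generalized linear bandits admit nearly optimal regret at a constant cost per round. Their result rests on a confidence set for an online mirror descent estimator, which they prove using a mix loss and a sequence of multivariate Gaussian distributions. We give an elementary proof for the same estimator, parameters and radius. The proof shows that the exponentiated estimation error, divided by a power of a determinant, is a supermartingale. Its key step expands the likelihood to second order in one scalar variable and needs only the variance of the reward. The argument also permits a regularizer independent of the dimension, and it uses self-concordance only on a bounded interval. The regret bound then follows from the mean value theorem and the Cauchy–Schwarz inequality.

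## 1 Introduction

In a generalized linear bandit (GLB), a learner repeatedly picks an action $X_t\in\mathbb R^d$ and receives an exponential-family reward with mean $\mu(X_t^\top\theta_*)$. The link $\mu$ is known and the parameter $\theta_*$ is not. The first regret bound for this problem (Filippi et al., 2010) is proportional to $\kappa$, the reciprocal of the smallest slope of $\mu$, which can be exponentially large. Refined analyses of maximum likelihood remove $\kappa$ from the leading term but keep all past data (Lee et al., 2024; Liu et al., 2024). The online method of Jun et al. (2017) discards the data but keeps $\kappa$.

Zhang et al. (2025) obtained both advantages with an online mirror descent (OMD) estimator, building on work for logistic bandits (Faury et al., 2022; Zhang and Sugiyama, 2023). Their central theorem places $\theta_*$ in an ellipsoid around this estimator, with a radius free of $\kappa$. Its proof compares the estimator with a Gaussian mixture of predictors through the *mix loss*. The extensions to corrupted rewards (Kim et al., 2026) and to changing parameters (Lee and Oh, 2026) follow the same route. We know of no simpler existing proof.

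**Our Results.** We reprove the confidence set (Theorem 1) and the regret bound (Theorem 2) of Zhang et al. (2025) without changing their algorithm. Table 1 compares the two proofs of the confidence set. The only probabilistic results we import are Ville's inequality and the formulas for the mean and variance of an exponential family.

*Table 1: Two proofs of the confidence set. The notation is defined in Sections 2 and 3.*

| | Zhang et al. (2025) | This paper |
|---|---|---|
| Lemmas besides Ville's inequality | nine | two |
| Auxiliary $d$-variate Gaussians | two per round | none |
| Self-concordance needed on | $\mathbb R$ | $[-S,S]$ |
| Regularizer $\lambda$ | $\max\{14d\eta R^2,\,6\eta RSL\}$ | any $\lambda\ge\max\{12\eta R^2,\,6\eta RSL\}$ |
| Coefficient of the log-determinant | $6\eta^2+\eta$ | $6\eta^2$ |

**Technical Contribution.** The new ingredient is an inequality for one-parameter exponential families (Lemma 2). It says that the likelihood, suitably penalized, still integrates to at most one when its parameter is chosen *after* seeing the reward. This deals directly with the dependence of the OMD iterate on the current reward. The mix loss, the variational formula for the KL divergence, and the Gaussian divergence and moment calculations are then unnecessary.

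## 2 Preliminary

We write $\|x\|_H^2=x^\top Hx$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$.

### 2.1 Problem Formulation

In round $t$ the learner chooses $X_t$ from a set $\mathcal X_t$. Let $\mathcal F_t$ contain everything observed before the reward $r_t$, including $X_t$. Given $\mathcal F_t$, the reward has density $\exp\big((rz-m(z))/g+h(r)\big)$ at $z=X_t^\top\theta_*$. Here $g>0$ is the known dispersion, and the link is $\mu=m'$. The family is defined for $z$ in an open interval containing $[-S,S]$.

Put $y_t=r_t/g$ and $f=m/g$, and absorb $h$ into a base measure $\nu$. Then $y_t$ has the $\nu$-density
$$p_z(y)=e^{zy-f(z)}.$$
The function $f$ is smooth, and $p_u$ has mean $f'(u)$ and variance $f''(u)=\mu'(u)/g$ (Wainwright and Jordan, 2008, Proposition 3.1).

With $z_t^*=\max_{x\in\mathcal X_t}x^\top\theta_*$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mu(z_t^*)-\mu(X_t^\top\theta_*)\big).$$

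**Assumption 1 (bounded domain).** Every action has Euclidean norm at most $1$, and $\theta_*\in\Theta$.

**Assumption 2 (bounded link function).** On $[-S,S]$ we have $0<c_\mu\le\mu'\le L_\mu$.

We set $L=L_\mu/g$, $\kappa=1/c_\mu$ and $\kappa_*=T/\sum_{t=1}^T\mu'(z_t^*)$.

### 2.2 Self-Concordance

**Assumption 3 (self-concordance).** On $[-S,S]$ we have $|\mu''|\le R\mu'$.

Zhang et al. (2025) impose this condition on all of $\mathbb R$. It says that $\ln f''$ is $R$-Lipschitz, so
$$f''(u')\ge e^{-R|u-u'|}f''(u)\qquad\text{for all }u,u'\in[-S,S].\tag{1}$$

## 3 Method and Guarantees

This section recalls the algorithm GLB-OMD of Zhang et al. (2025) and states the two theorems.

### 3.1 The Jointly Efficient Method

**Online Estimator.** Let $\ell_t(\theta)=f(X_t^\top\theta)-y_tX_t^\top\theta$. Starting from any $\theta_1\in\Theta$ and $H_1=\lambda I_d$, the update is
$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \langle\nabla\ell_t(\theta_t),\theta-\theta_t\rangle+\frac12\|\theta-\theta_t\|^2_{\nabla^2\ell_t(\theta_t)}+\frac1{2\eta}\|\theta-\theta_t\|_{H_t}^2,\tag{2}$$
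followed by $H_{t+1}=H_t+f''(X_t^\top\theta_{t+1})X_tX_t^\top$.

**Confidence Set Construction.** The confidence set is $\mathcal C_t(\delta)=\{\theta:\|\theta-\theta_t\|_{H_t}\le\beta_t(\delta)\}$, where
$$\beta_t(\delta)^2=4\lambda S^2+2\eta\ln\frac1\delta+d(6\eta^2+\eta)\ln\Big(1+\frac{Lt}{\lambda}\Big).\tag{3}$$

> **Theorem 1.** Suppose Assumptions 1–3 hold. Let $\delta\in(0,1]$ and $\eta=1+RS$, and let $\lambda>0$ satisfy $\lambda\ge\max\{12\eta R^2,6\eta RSL\}$. For any rule of choosing actions, with probability at least $1-\delta$,
> $$\|\theta_t-\theta_*\|_{H_t}^2\le4\lambda S^2+2\eta\ln\frac1\delta+6\eta^2\ln\det(H_t/\lambda)\le\beta_t(\delta)^2\qquad\text{for all }t\ge1.$$
> On this event $\theta_*\in\mathcal C_t(\delta)$ for all $t$. Each update takes $\mathcal O(d^3)$ time and $\mathcal O(d^2)$ space.

The choice $\lambda=\max\{14d\eta R^2,6\eta RSL\}$ gives Theorem 1 of Zhang et al. (2025).

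**Remark 1 (a misprint).** Their displayed radius omits the factor $t$ in the last logarithm of (3). Their proof and their asymptotic expression both contain it, and Appendix C shows that the statement is false without it.

**Arm Selection and Regret Bound.** The learner plays optimistically:
$$X_t\in\arg\max_{x\in\mathcal X_t}\big\{x^\top\theta_t+\beta_t(\delta)\|x\|_{H_t^{-1}}\big\}.\tag{4}$$

> **Theorem 2.** Under the conditions of Theorem 1, put $\beta=\beta_{T+1}(\delta)$ and $\Gamma=gd(1+L/\lambda)\ln(1+LT/\lambda)$. With probability at least $1-\delta$, rule (4) satisfies
> $$\mathrm{Reg}_T\le2\beta\sqrt{\Gamma T/\kappa_*}+6\kappa RL_\mu\beta^2\Gamma.\tag{5}$$
> In particular, for $\lambda=\max\{14d\eta R^2,6\eta RSL\}$,
> $$\mathrm{Reg}_T\lesssim dSR\sqrt{S^2R+\log T}\sqrt{\frac{T\log T}{\kappa_*}}+\kappa d^2S^2R^3\log T\,(S^2R+\log T).\tag{6}$$

Bound (6) is Theorem 2 of Zhang et al. (2025). As is implicit there, the order notation takes $T\ge2$, treats $L_\mu$, $g$ and $\delta$ as constants, and keeps $R$ and $S$ bounded away from zero. Bound (5) needs none of these conventions.

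### 3.2 More Discussions and Limitations

**Dependence on $d$.** The smallest $\lambda$ allowed by Theorem 1 gives $\beta^2\lesssim R^2S^2(RS+S^2+d\log T)$. The dimension then multiplies only the logarithmic term.

**Range of models.** The proof never evaluates the model outside $[-S,S]$. It therefore covers exponential rewards with rate $c-z$ for a constant $c>S$, where $R=2/(c-S)$. A Gaussian mixture over $z$ is undefined for this model. Liu et al. (2024) treat such families by maximum likelihood.

**Limitations.** The radius remains polynomial in $S$. Our argument also uses that each loss depends on $\theta$ through a single scalar, so it does not cover multinomial models as written.

## 4 Analysis

Theorem 1 follows from the two lemmas below. Appendix A gives the complete proofs. Let $V_t=\|\theta_t-\theta_*\|_{H_t}^2$. For a fixed round $t$, write $y=y_t$ and
$$a=X_t^\top\theta_t,\qquad b=X_t^\top\theta_{t+1},\qquad z=X_t^\top\theta_*,\qquad w=\|X_t\|_{H_t^{-1}}^2.$$
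Then $a,b,z\in[-S,S]$ and $w\le1/\lambda$. The numbers $a,z,w$ are $\mathcal F_t$-measurable, whereas $b$ depends on $y$. The update of $H_t$ has rank at most one and $H_{t+1}\preceq(\lambda+Lt)I_d$, so
$$\frac{\det H_{t+1}}{\det H_t}=1+wf''(b),\qquad \ln\det(H_{t+1}/\lambda)\le d\ln\Big(1+\frac{Lt}\lambda\Big).\tag{7}$$

### 4.1 One Step of OMD

The first lemma is deterministic. It is the one-round form of Lemma 4 of Zhang et al. (2025), which has precursors in Faury et al. (2022) and Zhang and Sugiyama (2023).

**Lemma 1.** *Under the conditions of Theorem 1, if $X_t\ne0$, then*
$$\frac{V_{t+1}-V_t}{2\eta}\le\ln\frac{p_b(y)}{p_z(y)}-\frac{(b-a)^2}{3\eta w}.$$

### 4.2 Analysis of the Likelihood Ratio

**Main Challenge.** If $b$ were fixed before $y$ is drawn, the ratio $p_b(y)/p_z(y)$ would have mean one. But $b$ is fitted to $y$. We must pay for this with the negative term in Lemma 1 and with the growth of $\det H_t$.

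**Our Solution.** We show that these two payments suffice even for the worst choice of $b$.

**Lemma 2.** *Suppose Assumption 3 holds. Let $a\in[-S,S]$, let $s>0$ satisfy $R^2s\le1/4$, and define*
$$W(b)=e^{(b-a)^2/s}\Big(1+\frac s2f''(b)\Big)^2.$$
*Then*
$$\int\sup_{b\in[-S,S]}\frac{p_b(y)}{W(b)}\,\nu(dy)\le1.$$

The idea is to expand the likelihood itself, rather than its logarithm, around $a$. Its second derivative in the parameter is at most $(y-f'(u))^2p_u(y)$, whose integral is exactly the variance $f''(u)$. No tail estimate is needed, even for unbounded rewards.

**More Technical Comparisons.** Zhang et al. (2025) sum the log-likelihood ratios over time and insert the mix loss of a Gaussian centered at $\theta_t$. They then compare it with a second Gaussian centered at $\theta_{t+1}$. Lemma 2 takes the place of their Lemmas 5–7, 10, 12 and 13. The factor $d$ in their regularizer comes from an exponential moment of the $d$-variate Gaussian, which is why it disappears here.

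Several of our ideas have earlier sources. For least squares, an exponentiated quadratic form divided by a root of a determinant is the supermartingale behind the bound of Abbasi-Yadkori et al. (2011). Maran and Szepesvári (2026, Appendix C.2) verify that supermartingale one round at a time for sub-Gaussian noise. The integral in Lemma 2 is a Shtarkov integral with a "luckiness" weight (Shtarkov, 1987; Grünwald, 2007). Bounding the supremum of a likelihood through integrals of its derivatives is a classical device (Ibragimov and Has'minskii, 1981). We have not found Lemma 2 itself, or this use of it, in the literature.

## 5 Conclusion

The confidence set of GLB-OMD follows from the optimality condition of one update and a Taylor expansion of one likelihood. The proof recovers the guarantees of Zhang et al. (2025) under weaker conditions on the regularizer and the link. A natural next question is whether Lemma 2 has an equally simple analogue for vector-valued natural parameters.

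## Appendix A: Proof of Theorem 1

### A.1 Main Proof

We show that
$$M_t=\frac{\exp\big(V_t/(2\eta)\big)}{\det(H_t/\lambda)^{3\eta}}$$
is a supermartingale for $(\mathcal F_t)$. If $X_t=0$, then $M_{t+1}=M_t$. Otherwise take $s=3\eta w$ in Lemma 2, which is allowed because $R^2s\le3\eta R^2/\lambda\le1/4$. Bernoulli's inequality gives $(1+wf''(b))^{3\eta/2}\ge1+\frac s2f''(b)$. Hence Lemma 1 and (7) yield
$$\frac{M_{t+1}}{M_t}\le\frac{p_b(y)}{p_z(y)\,W(b)}.$$
Given $\mathcal F_t$, the function $W$ is fixed and $y$ has density $p_z$. By Lemma 2,
$$\mathbb E\Big[\frac{M_{t+1}}{M_t}\,\Big|\,\mathcal F_t\Big]\le\int\sup_{u\in[-S,S]}\frac{p_u(y)}{W(u)}\,\nu(dy)\le1.$$

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale satisfies $\Pr[\sup_tM_t\ge c]\le\mathbb E[M_1]/c$ for every $c>0$. Since $V_1\le4\lambda S^2$, with probability at least $1-\delta$ we have $M_t\le e^{2\lambda S^2/\eta}/\delta$ for all $t$. Taking logarithms gives the first inequality of the theorem, and (7) gives the second. The cost of the update is treated in A.3. ∎

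### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** The objective in (2) has gradient $GX_t+H_t(\theta_{t+1}-\theta_t)/\eta$ at $\theta_{t+1}$, where
$$G=f'(a)+f''(a)(b-a)-y.$$
By optimality, its inner product with $\theta_*-\theta_{t+1}$ is nonnegative. Expanding squares, this says
$$\|\theta_{t+1}-\theta_*\|^2_{H_t}\le V_t+2\eta G(z-b)-\|\theta_{t+1}-\theta_t\|_{H_t}^2.$$
The left side equals $V_{t+1}-f''(b)(z-b)^2$. By Cauchy–Schwarz, $\|\theta_{t+1}-\theta_t\|_{H_t}^2\ge(b-a)^2/w$. Thus
$$\frac{V_{t+1}-V_t}{2\eta}\le G(z-b)+\frac{f''(b)(z-b)^2}{2\eta}-\frac{(b-a)^2}{2\eta w}.\tag{8}$$

For the first term, $|f'''|\le RL$ on $[-S,S]$, so $G$ is within $RL(b-a)^2/2$ of $f'(b)-y$. Since $|z-b|\le2S$ and $RSL\le\lambda/(6\eta)\le1/(6\eta w)$,
$$G(z-b)\le(f'(b)-y)(z-b)+\frac{(b-a)^2}{6\eta w}.\tag{9}$$

For the second term we derive a standard curvature bound (cf. Abeille et al., 2021). For $q\in[0,1]$, inequality (1) and $e^{-q}\ge1-q$ give $f''(b+q(z-b))\ge(1-q)^{2RS}f''(b)$. By Taylor's formula,
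$$f(z)-f(b)-f'(b)(z-b)\ge f''(b)(z-b)^2\int_0^1(1-q)^{1+2RS}\,dq=\frac{f''(b)(z-b)^2}{2\eta}.\tag{10}$$

Insert (9) and (10) into (8), and note that $f(z)-f(b)-y(z-b)=\ln\big(p_b(y)/p_z(y)\big)$. ∎

**Proof of Lemma 2.** Take $(u-a)/\sqrt s$ as the parameter and $\sqrt s\,y$ as the observation, absorbing $e^{ay}$ into $\nu$. This multiplies $f''$ by $s$ and $R$ by $\sqrt s$. We may therefore assume that $a=0$, that $s=1$, and that (1) holds with $R=1/2$ on the new parameter interval $K\ni0$. Write
$$v_u=f''(u),\qquad J_u(y)=(y-f'(u))^2p_u(y).$$
Then $\int J_u\,d\nu=v_u$ and $W(b)=e^{b^2}(1+v_b/2)^2$.

*Expanding the likelihood.* We have $\partial_up_u=(y-f'(u))p_u$ and $\partial_u^2p_u=J_u-v_up_u\le J_u$. Apply Taylor's formula at $0$, and bound the linear term using $b\xi\le\frac34b^2+\frac13\xi^2$ with $\xi=y-f'(0)$. This gives
$$p_b\le\Big(1+\frac34b^2\Big)p_0+\frac13J_0+\int_{[0,b]}|b-u|\,J_u\,du,\tag{11}$$
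where $[0,b]$ is the segment between $0$ and $b$, for either sign of $b$.

*Removing the dependence on $b$.* By the AM–GM inequality, (1) and $\cosh x\le e^{x^2/2}$,
$$\sqrt{1+v_0}\le\frac{e^{|b|/2}+(1+v_0)e^{-|b|/2}}2\le\cosh\frac b2+\frac{v_b}2\le e^{b^2/8}\Big(1+\frac{v_b}2\Big).$$
Squaring gives
$$W(b)\ge(1+v_0)e^{3b^2/4}\ge(1+v_0)\Big(1+\frac34b^2\Big).\tag{12}$$

Next let $u\in[0,b]$ and $\rho=|b-u|$. Then $b^2\ge2|b|-1=2|u|+2\rho-1$, and $(1+v_b/2)^2\ge1+v_ue^{-\rho/2}$ by (1). Using $e^{x-1}\ge x$,
$$W(b)\ge e^{2|u|}\big(e^{2\rho-1}+v_ue^{3\rho/2-1}\big)\ge e^{2|u|}\Big(2+\frac32v_u\Big)|b-u|.\tag{13}$$

Divide (11) by $W(b)$, using (12) for the first two terms and (13) for the integral. The result no longer involves $b$:
$$\sup_{b\in K}\frac{p_b}{W(b)}\le\frac{p_0+J_0/3}{1+v_0}+\int_K\frac{J_u}{2+\frac32v_u}\,e^{-2|u|}\,du.\tag{14}$$

*Integrating.* The first term on the right of (14) has $\nu$-integral $(1+v_0/3)/(1+v_0)$. By Tonelli's theorem, the second has $\nu$-integral $\int_K\phi(v_u)e^{-2|u|}du$, where $\phi(v)=v/(2+\frac32v)$. The function $\phi$ is nonnegative, increasing and concave on $[0,\infty)$, and $e^{-2|u|}$ is a probability density on $\mathbb R$. So (1) and Jensen's inequality give
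$$\int_K\phi(v_u)e^{-2|u|}\,du\le\int_{\mathbb R}\phi\big(v_0e^{|u|/2}\big)e^{-2|u|}\,du\le\phi\Big(\frac43v_0\Big)=\frac{2v_0/3}{1+v_0}.$$
The two bounds add up to $1$. ∎

### A.3 Computational Cost Discussion

Put $A=H_t+\eta\nabla^2\ell_t(\theta_t)$ and $c=A\theta_t-\eta\nabla\ell_t(\theta_t)$. Update (2) minimizes $\frac12\theta^\top A\theta-c^\top\theta$ over the ball $\Theta$. Its solution is $(A+\gamma I_d)^{-1}c$ for the least $\gamma\ge0$ that puts this vector in $\Theta$.

Diagonalizing $A$ takes $\mathcal O(d^3)$ time. Finding $\gamma$ is then a monotone scalar search costing $\mathcal O(d)$ per trial. As in Zhang et al. (2025), the dependence on numerical precision is suppressed. Only $\theta_t$ and $H_t$ are kept between rounds, so the space is $\mathcal O(d^2)$.

## Appendix B: Proof of Theorem 2

Work on the event of Theorem 1, and write $b_t,z_t,w_t$ for the quantities of Section 4 in round $t$. Rule (4), Cauchy–Schwarz and $H_t\preceq H_{t+1}$ give
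$$z_t\le z_t^*\le X_t^\top\theta_t+\beta\sqrt{w_t}\le z_t+2\beta\sqrt{w_t},\qquad|b_t-z_t|\le\beta\sqrt{w_t}.$$

**One round.** By the mean value theorem, the regret of round $t$ is $\mu'(\zeta_t)(z_t^*-z_t)$ for some $\zeta_t\in[z_t,z_t^*]$. This point lies within $3\beta\sqrt{w_t}$ of both $z_t^*$ and $b_t$. Since $\mu'$ is $RL_\mu$-Lipschitz on $[-S,S]$,
$$\mu'(\zeta_t)\le\min\{\mu'(z_t^*),\mu'(b_t)\}+3RL_\mu\beta\sqrt{w_t}.$$
Bound the minimum by the geometric mean and use $1\le\kappa\mu'(b_t)$. This gives
$$\mu(z_t^*)-\mu(z_t)\le2\beta\sqrt{\mu'(z_t^*)}\sqrt{\mu'(b_t)w_t}+6\kappa RL_\mu\beta^2\,\mu'(b_t)w_t.\tag{15}$$

**Overall Regret Bound.** Apply $x\le(1+x)\ln(1+x)$ to $x=w_tf''(b_t)\le L/\lambda$. By (7), the logarithms telescope as in the usual elliptical potential argument:
$$\sum_{t=1}^T\mu'(b_t)w_t\le g\Big(1+\frac L\lambda\Big)\ln\det(H_{T+1}/\lambda)\le\Gamma.$$
Sum (15) over $t$ and apply Cauchy–Schwarz with $\sum_t\mu'(z_t^*)=T/\kappa_*$. This proves (5).

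For $\lambda=\max\{14d\eta R^2,6\eta RSL\}$ we have $\eta\lesssim RS$ and $1\lesssim\lambda\lesssim dR^3S+R^2S^2$. Hence $\Gamma\lesssim d\log T$ and $\beta^2\lesssim dS^2R^2(S^2R+\log T)$. Substituting these into (5) gives (6). ∎

## Appendix C: More Discussion of the Radius

We justify Remark 1 by showing that no radius constant in $t$ is valid. Take $d=1$, $X_t=1$, $\theta_*=0$, $R=S=1$ and standard Gaussian rewards, so that $H_t=\lambda+t-1$.

If $V_t$ stays bounded, then $\theta_t=\mathcal O(t^{-1/2})$, and the constraint in (2) is eventually inactive. From then on the optimality condition reads
$$\eta r_t=H_{t+1}\theta_{t+1}-H_t\theta_t+(\eta-1)\theta_{t+1}.$$
Summing gives $\sum_{t\le n}r_t=\mathcal O(\sqrt n)$. By the law of the iterated logarithm, this event has probability zero.
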